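# The complexity of rejecting decisions and of rejecting samples in multi-label classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Pillai, Fumera and Roli formulated multi-label classification with a reject option as a trade-off between the F measure on non-rejected decisions and the time spent by human annotators. When that time is dominated by a setup for each sample, they simplified the problem by rejecting either all the decisions on a sample or none. We ask whether this restriction does make the problem simpler. For the macro F measure, we show that it has the opposite effect.

Without the restriction, the best attainable micro or macro F is a supermodular function of the set of decisions that may be rejected. On a given data set, accuracy minus any multiple of a monotone submodular cost can therefore be maximised exactly in polynomial time. This covers the exact tagging and browsing costs. It applies both to arbitrary rules and to two-threshold rules whose rejection bands contain given base thresholds. Under a hard budget, we obtain a loss $1-F$ within a factor $1/(1-\rho)$ of that of any rule in the family that uses at most a fraction $\rho$ of the budget. For macro F this factor is optimal, assuming the Bansal–Khot variant of the Unique Games Conjecture.

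With the restriction, it is NP-hard to tell whether rejecting a fraction $\varepsilon$ of the samples can give macro F at least $1-\varepsilon$, or whether no rejection of samples gives more than $\varepsilon$. This holds even for inverse polylogarithmic $\varepsilon$.

**Keywords:** Multi-label classification, Reject option, F measure, Submodularity, Hardness of approximation

## 1. Introduction

A classifier with a reject option hands part of its work to a human operator. In single-label problems the best way of doing so is given by Chow's rule [2]. In multi-label problems one must also choose the unit of rejection, because each sample carries one decision for every class.

Pillai, Fumera and Roli [1] introduced a framework in which any subset of these decisions can be rejected. Accuracy is the F measure of the remaining decisions, and cost is the annotation time of the rejected ones. They reported that they could not find a decision function leading to a dedicated optimisation algorithm for the exact cost models of tagging and browsing [1, Sect. 3.3]. They therefore approximated the costs and restricted the rules. For tagging, they charged a constant time for each sample shown to the operator, and allowed only *rejection of samples*: all the decisions on a sample are rejected, or none is. Samples were selected by a heuristic reliability measure. In their experiments the macro F measure sometimes failed to increase with the rejection rate, and finding a better reliability measure was left open.

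The restriction is plausible, since it leaves one binary choice per sample. It also ties the classes together, because removing an error of one class may remove a true positive of another. To our knowledge, its effect on the difficulty of the problem has not been examined. *Is rejection of samples simpler than the problem that it replaces?*

We show that, for macro F, it is much harder. After recalling the framework in Sect. 2, we prove in Sect. 3 that the unrestricted problem has a supermodular structure. In Sect. 4 we use this structure to compute, in polynomial time and under the exact cost models, the upper concave envelope of the attainable accuracy–cost pairs on a given data set. We also obtain an analogue of Chow's rule, and a guarantee for hard budgets that is conditionally optimal. In Sect. 5 we prove that, unless P = NP, the best macro F attainable by rejection of samples cannot be approached efficiently within any additive constant smaller than one. Sect. 6 discusses the scope of these results. The proofs are in the appendices.

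## 2. Background

### 2.1. Multi-label classification with a reject option

A data set has $M$ samples and $N$ classes. A *decision* is a pair $d=(i,k)$ of a sample and a class, and $\Omega$ is the set of all $MN$ decisions. Each decision has a rational value $p_{ik}\in[0,1]$. For labelled data, $p_{ik}\in\{0,1\}$ indicates whether class $k$ is relevant to sample $i$. Otherwise $p_{ik}$ is the posterior probability of relevance, and the counts below are expected counts.

A *rule* is a map $f:\Omega\to\{-1,0,+1\}$, where $0$ means rejection. We write $R(f)=f^{-1}(0)$.

**Accuracy measures.** For class $k$, let

$$TP_k=\sum_{i:f_{ik}=+1}p_{ik},\qquad FP_k=\sum_{i:f_{ik}=+1}(1-p_{ik}),\qquad FN_k=\sum_{i:f_{ik}=-1}p_{ik}.$$

Fix $\beta>0$ with $\beta^2$ rational. The F measure on non-rejected decisions is

$$F_k=\frac{(1+\beta^2)TP_k}{D_k},\qquad D_k=(1+\beta^2)TP_k+FP_k+\beta^2FN_k, \tag{1}$$

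with $0/0=0$. *Macro F* is the mean of the $F_k$. *Micro F* is (1) applied to the counts summed over classes. We denote the chosen measure by $A(f)$.

**Manual annotation cost.** For $R\subseteq\Omega$, let $R_i$ be the set of classes rejected on sample $i$. For non-negative times $t_s,t_p,t_n$, define

$$C(R)=\sum_{i=1}^M\Big(t_s\,I[R_i\neq\emptyset]+\sum_{k\in R_i}\big(t_p\,p_{ik}+t_n(1-p_{ik})\big)\Big). \tag{2}$$

The tagging model of [1, 3] is the case $t_n=0$, with the setup time $t_s$ paid for samples shown to the operator. Browsing is the case $t_s=0$. The approximated tagging model of [1] is the case $t_p=t_n=0$.

The function (2) vanishes on $\emptyset$, is monotone, and is *submodular*:

$$C(P\cup Q)+C(P\cap Q)\le C(P)+C(Q).$$

We call a cost *admissible* if it has these three properties and its values are rationals computable in polynomial time. A function is *supermodular* if its negative is submodular. We abbreviate $C(R(f))$ to $C(f)$.

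**Learning problem.** The problem posed in [1] is

$$\max_f A(f)\quad\text{s.t.}\quad C(f)\le C_{\max}. \tag{3}$$

We also consider its *priced* form, in which annotation time has a price $\mu\ge0$, as rejections do in Chow's setting:

$$\max_f\ A(f)-\mu\,C(f). \tag{4}$$

### 2.2. Related work

**Rejection and the F measure.** The exact threshold algorithms of [1] impose a separate bound on the number of rejections in each class. They do not handle a setup cost shared by the classes. Nguyen and Hüllermeier [4] optimise partial abstention for sample-wise measures, for which different samples do not interact.

For measures computed over a whole population, optimal rules are known to maximise a linear criterion whose coefficients depend on the optimum itself. See [5] for the F measure, [6] for macro-averaged measures, and [7] for single-label rejection with balanced error. Such a characterisation does not by itself locate a global optimum.

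**Optimisation of ratios.** We use Dinkelbach's representation of a maximum ratio as the zero of a convex function [8]. Choosing a given number of items to maximise one ratio takes linear time [9]. Rejection of samples is therefore easy for *micro* F, with a fixed classifier and the approximated tagging cost.

Sums of ratios have been studied in assortment optimisation. Han, Gómez and Prokopyev [10] characterise when a ratio is submodular. El Housni and Topaloglu [11] let each ratio choose its own subset of a selected set of items, and the resulting value need not be submodular [12]. Our function $\Phi$ below is similar in spirit, but the selected items may be *removed* from each ratio rather than added. Désir, Goyal and Zhang [13] prove strong multiplicative inapproximability for sums of ratios. A multiplicative bound does not exclude a small additive error, which is what matters for an accuracy in $[0,1]$. Theorem 4 gives an additive gap tending to one.

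**Submodular minimisation.** A submodular function can be minimised in polynomial time, given an evaluation oracle [14]. Once Theorem 1 is proved, the steps leading to Theorem 2 are standard ones. They are the nesting of parametric minimisers [15, 17], the breakpoint search of [16], and the passage from prices to budgets used for unbalanced cuts in [18].

## 3. The structure of partial rejection

### 3.1. Decision functions

We consider three families of rules.

**General rules.** All maps $f:\Omega\to\{-1,0,+1\}$ are allowed. This is the natural family when the $p_{ik}$ are posteriors. Labels and rejections are optimised jointly.

**Band rules.** A trained classifier provides scores $s_{ik}$ and base thresholds $t_k$. A rule chooses thresholds $t_k^L\le t_k\le t_k^H$. It outputs $+1$ if $s_{ik}\ge t_k^H$, outputs $-1$ if $s_{ik}<t_k^L$, and rejects otherwise. These are the two-threshold rules of [1, Eq. (12)], with the added requirement that the two thresholds enclose the base threshold. They can be learned from labelled data and uncalibrated scores.

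**All-or-none rules.** Each $R_i$ is empty or contains all the classes. This is rejection of samples.

As an example, take $\beta=1$, two classes and two samples. The first sample is a true positive for class 1 and a false positive for class 2. The second is the reverse. Macro F equals $2/3$. Rejecting the second sample lowers it to $1/2$. Rejecting only the false positive on that sample raises it to $5/6$, at the same approximated tagging cost.

### 3.2. Supermodularity

Accuracy is not monotone in the set of rejected decisions. We therefore consider the set $P$ of decisions that are *permitted* to be rejected, and let the rule use as much of it as is useful. For a given family, define

$$\Phi(P)=\max\{A(f): R(f)\subseteq P\},\qquad P\subseteq\Omega .$$

**Theorem 1.** *For general rules and for band rules, and for both micro and macro F, the function $\Phi$ is monotone and supermodular. Its value, and a rule attaining it, can be computed in polynomial time.*

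In words, permission to reject a decision becomes more valuable as other rejections are permitted. By submodularity of the cost, it also becomes cheaper. The two effects act in the same direction, and this makes (4) tractable. The proof is in Appendix A.

## 4. Optimal rules with partial rejection

### 4.1. The accuracy–cost trade-off

**Theorem 2.** *Consider general rules or band rules, micro or macro F, and any admissible cost. In polynomial time one can compute rules $f^0,\dots,f^m$ of the family, with $m\le MN$,*

$$R(f^0)\subset\dots\subset R(f^m),\qquad 0=C(f^0)<\dots<C(f^m),$$

*that have the following properties.*

*(a) For every $\mu\ge0$, one of these rules solves (4). Each $f^j$ solves (3) for $C_{\max}=C(f^j)$.*

*(b) Given $C_{\max}>0$, let $f^j$ be the last rule with $C(f^j)\le C_{\max}$. For every $\rho\in[0,1)$ and every rule $g$ of the family with $C(g)\le\rho\,C_{\max}$,*

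$$1-A(f^j)\le\frac{1-A(g)}{1-\rho}.$$

*(c) A random choice between at most two consecutive rules has expected cost at most $C_{\max}$, and expected accuracy at least the optimum of (3).*

For instance, $f^j$ respects the budget, and its loss is at most twice the best loss attainable with half of that budget. The proof is in Appendix B.

### 4.2. An analogue of Chow's rule

For macro F, the optimum of (4) can be described sample by sample, using two constants per class. The description is exact on a finite data set.

**Proposition 1.** *Consider general rules, macro F, the cost (2) and a price $\mu>0$. Assume that each class has some $p_{ik}>0$. Let $f$ be a solution of (4) with the fewest rejections, and let $z_k$ and $D_k$ be its values of $F_k$ and of the denominator in (1). Then $z_k,D_k>0$. Define*

$$w_k(p)=\min\{\beta^2z_k\,p,\ z_k-(1+\beta^2-\beta^2z_k)\,p\},$$

$$g_{ik}=\frac{w_k(p_{ik})}{ND_k}-\mu\big(t_p\,p_{ik}+t_n(1-p_{ik})\big),\qquad G_i=\sum_{k=1}^N\max\{g_{ik},0\}.$$

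*Then $f$ rejects $(i,k)$ if and only if $G_i>\mu t_s$ and $g_{ik}>0$. A non-rejected decision is labelled $+1$ if $p_{ik}>z_k/(1+\beta^2)$, and $-1$ if $p_{ik}<z_k/(1+\beta^2)$.*

The quantity $-G_i$ plays the role of a reliability measure. It determines whether sample $i$ is worth the setup time, and the operator is then asked only about the classes with $g_{ik}>0$. The labelling threshold is the familiar one [5]. The constants of a globally optimal rule are computed in polynomial time by the method of Appendix B, which also contains the proof.

### 4.3. Optimality of the guarantee for hard budgets

Bansal and Khot [19] proposed a variant of the Unique Games Conjecture with an additional expansion requirement. The consequence that we need is stated in Appendix C.

**Theorem 3.** *Assume the Bansal–Khot hypothesis and P ≠ NP. Consider macro F and the approximated tagging cost, with either general rules or band rules. Fix $\rho\in(0,1)$ and $\gamma<1/(1-\rho)$. No polynomial-time algorithm always returns a rule $f$ with $C(f)\le C_{\max}$ such that*

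$$1-A(f)\le\gamma\,(1-A(g))\quad\text{for all rules } g \text{ with } C(g)\le\rho\,C_{\max}.$$

## 5. The hardness of rejection of samples

The next result needs no unproved conjecture. It holds in each of two settings:

- **Labelled setting.** The true labels and the outputs of a fixed classifier are given. Only the rejected samples are chosen.
- **Posterior setting.** The posteriors are given. The rejected samples and all the remaining labels are chosen jointly.

**Theorem 4.** *Fix $c>0$ and let $\varepsilon=(\log MN)^{-c}$. In either setting, it is NP-hard to distinguish between the following cases.*

*(Yes) Some all-or-none rule rejects at most $\varepsilon M$ samples and has macro F at least $1-\varepsilon$.*

*(No) Every all-or-none rule has macro F at most $\varepsilon$.*

*If $0/0$ is assigned any other value in $[0,1]$, the statement remains true with (No) restricted to rules that keep at least $\varepsilon M$ samples.*

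The proof is in Appendix D.

This settles, in the worst case, the issue of finding an effective reliability measure for macro F. Unless P = NP, no measure computable in polynomial time is guaranteed to reach macro F $0.01$ on data sets where rejecting 1% of the samples could give $0.99$. This remains so if the measure sees the whole data set with its true labels, and may reject 99% of the samples.

The priced problem is equally hard. If $C$ counts rejected samples and $\mu=1/M$, the optimum of (4) over all-or-none rules is at least $1-2\varepsilon$ in the first case and at most $\varepsilon$ in the second. Over general rules, the same objective is maximised exactly by Theorem 2.

## 6. Discussion and contributions

We have made two main contributions. (i) For general rules and band rules, the priced form of the learning problem of [1] is solvable exactly in polynomial time, without approximating the cost models. Hard budgets admit a guarantee that is conditionally optimal for macro F. (ii) Restricting to rejection of samples makes the macro F problem NP-hard to approximate within any additive constant below one.

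These results separate two choices that rejection of samples merges: which samples are shown to the operator, and which decisions are removed from the accuracy measure. The classes can share the first choice without loss of tractability, provided that each class makes the second for itself.

Theorem 2 also bears on label correlation, which is discussed in [1, Sect. 6]. If answering about one class shortens the time needed for related classes, in the sense that the cost is monotone and submodular, the same algorithm applies.

Our results concern optimisation on a given data set. We have not studied generalisation or carried out experiments. The chain in Theorem 2 can have large gaps in cost, and inside a gap only (b) and (c) are guaranteed. Theorem 4 is a worst-case statement with a growing number of classes, so it does not exclude good heuristics on particular data. It would be useful to replace general submodular minimisation by a faster method for the cost (2), and to determine the complexity of band rules without a base threshold.

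## Appendix A. Proof of Theorem 1

Both families can be described in the same way. A rule chooses a rejected set from a collection $\mathcal L$. It then gives each other decision $d$ a label from a fixed set $\Lambda_d$.

For general rules, $\mathcal L$ consists of all subsets of $\Omega$, and $\Lambda_d=\{-1,+1\}$. When $p_d=0$ we take $\Lambda_d=\{-1\}$. This loses nothing, since the label $+1$ only adds a false positive.

For band rules, $\Lambda_d$ contains only the label given by the base threshold. Each band has the form $[t_k^L,t_k)\cup[t_k,t_k^H)$, so unions and intersections of bands are bands.

In both cases $\mathcal L$ contains $\emptyset$ and is closed under union and intersection. The choices for different classes are independent.

A decision contributes the following amount to "numerator minus $z$ times denominator" in (1):

$$(1+\beta^2)p_d-z(1+\beta^2p_d)\quad\text{for label }+1,\qquad -z\beta^2p_d\quad\text{for label }-1. \tag{A.1}$$

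Let $h_d(z)$ be the maximum of (A.1) over $\Lambda_d$. Call $d$ *null* if $p_d=0$ and $\Lambda_d=\{-1\}$. For a null decision $h_d\equiv0$. For every other decision $h_d$ is convex and strictly decreasing.

For a set $Z$ of non-rejected decisions, let $h_Z=\sum_{d\in Z}h_d$. Let $\varphi(Z)$ be the largest F value of the pooled counts of $Z$ over all allowed labellings. If $Z$ contains a non-null decision, every labelling has a positive denominator, and $\varphi(Z)$ is the unique zero of $h_Z$. Otherwise $h_Z\equiv0$ and $\varphi(Z)=0$. In either case $h_Z(\varphi(Z))=0$.

**Property A.1.** *Let $X,Y,Z$ be disjoint, and put*

$$a=\varphi(Z\cup X\cup Y),\qquad z_1=\varphi(Z\cup Y),\qquad z_2=\varphi(Z\cup X).$$

*If $a<\min\{z_1,z_2\}$, then $\varphi(Z)\ge z_1+z_2-a$.*

*Proof.* Since $z_1,z_2>a\ge0$, both $Z\cup Y$ and $Z\cup X$ contain a non-null decision. Using $h_{Z\cup X\cup Y}(a)=0$, we obtain

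$$h_Z(a)=h_{Z\cup X}(a)+h_{Z\cup Y}(a)>0.$$

Hence $Z$ contains a non-null decision. It suffices to show that $h_Z(z^*)\ge0$, where $z^*=z_1+z_2-a$.

Let $u=h_{Z\cup X}$. The intervals $[a,z_1]$ and $[z_2,z^*]$ have equal length, and $z_2>a$. By convexity, and since $u(z_2)=0$,

$$u(z^*)\ge u(z_1)-u(a).$$

Moreover $h_X(z^*)\le h_X(z_1)$. Therefore

$$h_Z(z^*)=u(z^*)-h_X(z^*)\ge h_Z(z_1)-u(a)=-h_Y(z_1)+h_Y(a)\ge0.$$

The last equality uses $h_{Z\cup Y}(z_1)=0$ and $h_{Z\cup X\cup Y}(a)=0$. ∎

**Supermodularity.** Let $K$ be either $\Omega$ or the set of decisions of one class. Define

$$\Phi_K(P)=\max\{\varphi(K\setminus R): R\in\mathcal L,\ R\subseteq P\cap K\}.$$

For micro F, $\Phi=\Phi_\Omega$. For macro F, $\Phi$ is the mean of $\Phi_K$ over the classes. It is thus enough to treat $\Phi_K$, which is clearly monotone.

Let $R_1,R_2$ attain $z_1=\Phi_K(P_1)$ and $z_2=\Phi_K(P_2)$. Put $a=\varphi(K\setminus(R_1\cap R_2))$, so that $\Phi_K(P_1\cap P_2)\ge a$.

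If $a\ge\min\{z_1,z_2\}$, monotonicity gives

$$\Phi_K(P_1\cup P_2)\ge\max\{z_1,z_2\}\ge z_1+z_2-a.$$

Otherwise apply Property A.1 with $X=R_1\setminus R_2$, $Y=R_2\setminus R_1$ and $Z=K\setminus(R_1\cup R_2)$. It gives

$$\Phi_K(P_1\cup P_2)\ge\varphi(Z)\ge z_1+z_2-a.$$

In both cases $\Phi_K(P_1\cup P_2)+\Phi_K(P_1\cap P_2)\ge z_1+z_2$.

**Evaluation.** For $z\ge0$, maximise "numerator minus $z$ times denominator" on $K$, over rules with $R(f)\subseteq P$. For general rules this is done decision by decision. For band rules it is done class by class, enumerating $O(M^2)$ bands. The maximum is positive if and only if $\Phi_K(P)>z$.

All attainable F values are fractions of polynomial bit length. Distinct values therefore differ by at least a known number $\eta=2^{-\mathrm{poly}}$. If $\Phi_K(P)=0$, any feasible rule is optimal. Otherwise bisection finds $z\ge 0$ with $\Phi_K(P)-\eta<z<\Phi_K(P)$. The maximiser at this $z$ has F value greater than $z$, so it attains $\Phi_K(P)$. ∎

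## Appendix B. Proofs of Theorem 2 and Proposition 1

### Proof of Theorem 2

**One price.** Let $J_\mu=\Phi-\mu C$. Every rule satisfies $A(f)-\mu C(f)\le J_\mu(R(f))$. Conversely, since $C$ is monotone, a rule attaining $\Phi(P)$ has objective value at least $J_\mu(P)$. Thus (4) has the same optimum as $J_\mu$.

By Theorem 1, $J_\mu$ is supermodular, so it can be maximised in polynomial time [14]. Its maximisers are closed under intersection. Let $P_\mu$ be the smallest one. It too is computable in polynomial time, because $d\in P_\mu$ exactly when excluding $d$ lowers the maximum. A rule attaining $\Phi(P_\mu)$ rejects exactly $P_\mu$, since otherwise its rejected set would be a smaller maximiser.

**Nesting.** Let $\mu>\nu\ge0$, $P=P_\mu$ and $Q=P_\nu$. Supermodularity of $J_\nu$ gives

$$J_\mu(P\cap Q)+J_\nu(P\cup Q)-J_\mu(P)-J_\nu(Q)\ge(\mu-\nu)\big(C(P)-C(P\cap Q)\big)\ge0.$$

Since $Q$ maximises $J_\nu$, the set $P\cap Q$ maximises $J_\mu$. Hence $P\subseteq Q$.

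If $P\ne Q$, then $C(P)<C(Q)$. Indeed, equal costs would imply $\Phi(P)=\Phi(Q)$, contradicting the minimality of $Q$.

**All prices.** If $C\equiv0$, the set $P_0$ suffices. Otherwise let $c_0$ be the least positive cost of a single decision. By submodularity and monotonicity, every set of positive cost has cost at least $c_0$. Thus $P_{2/c_0}$ has cost zero, and it is optimal for all prices $\mu\ge2/c_0$.

Start with $P_{2/c_0}$ and $P_0$. For consecutive known sets $P=P_\mu\subsetneq Q=P_\nu$, compute $P_\lambda$ at the price where they tie:

$$\lambda=\frac{\Phi(Q)-\Phi(P)}{C(Q)-C(P)}\in[\nu,\mu].$$

By nesting, $P\subseteq P_\lambda\subseteq Q$. Also $P_\lambda\ne Q$, because the smaller set $P$ ties with $Q$. If $P_\lambda\ne P$, insert it between $P$ and $Q$. If $P_\lambda=P$, both sets are optimal at $\lambda$. Then $Q$ is optimal on $[\nu,\lambda]$, $P$ is optimal on $[\lambda,\mu]$, and the pair is finished.

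A chain has at most $MN+1$ members, so $O(MN)$ prices are examined. Let $f^0,\dots,f^m$ attain $\Phi$ on the resulting sets. Every price has an optimal rule among them. A rule that solves (4) also solves (3) at its own cost. This proves (a).

**Budgets.** Let $f^j$ be as in (b). If $j=m$, it has the largest accuracy in the family, and (b) and (c) are immediate. Otherwise $f^j$ and $f^{j+1}$ are optimal at a common price $\lambda$. Write $L=1-A$ and

$$V=L(f^j)+\lambda C(f^j)=L(f^{j+1})+\lambda C(f^{j+1}).$$

Then $V\ge L(f^j)$ and $V\ge\lambda C_{\max}$. For $C(g)\le\rho\,C_{\max}$,

$$L(g)\ge V-\lambda C(g)\ge(1-\rho)V\ge(1-\rho)L(f^j).$$

This is (b). The mixture of $f^j$ and $f^{j+1}$ with expected cost $C_{\max}$ has expected loss $V-\lambda C_{\max}$. This is at most $L(g)$ whenever $C(g)\le C_{\max}$, which proves (c). ∎

### Proof of Proposition 1

If $z_k=0$, labelling all decisions of class $k$ as $+1$ would raise accuracy without raising cost. Hence $z_k>0$ and $D_k>0$.

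The labels of $f$ are optimal for its rejected set, so each of them maximises (A.1) at $z=z_k$. The two expressions in (A.1) differ by $(1+\beta^2)p_{ik}-z_k$, which gives the labelling threshold. Their maximum is $-w_k(p_{ik})$.

Now change the status of one decision $(i,k)$. Write $w=w_k(p_{ik})$, and let $\delta\ge0$ be the contribution of this decision to the denominator when it is not rejected.

- Suppose that it is rejected, and give it its best label at $z_k$. Then $F_k$ becomes $z_k-w/(D_k+\delta)$. Optimality of $f$ forces $w\ge0$, so $F_k$ decreases by at most $w/D_k$.
- Suppose that it is not rejected and $w>0$, and reject it. The remaining contributions (A.1) sum to $w>0$, so the remaining denominator is positive. Then $F_k$ increases by $w/(D_k-\delta)\ge w/D_k$.

Fix a sample $i$. For a set $H$ of classes, let

$$\psi(H)=\sum_{k\in H}g_{ik}-\mu t_s I[H\ne\emptyset].$$

Let $H^*=\{k:g_{ik}>0\}$ if $G_i>\mu t_s$, and $H^*=\emptyset$ otherwise. Then $H^*$ maximises $\psi$ and is contained in every maximiser.

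Replace $R_i$ by $H^*$. At most one decision changes in each class, and every newly rejected decision has $w>0$. By the two estimates above, the objective (4) increases by at least $\psi(H^*)-\psi(R_i)\ge0$. Optimality of $f$ implies that $R_i$ maximises $\psi$, so $H^*\subseteq R_i$. The new rule is also optimal. Since $f$ has the fewest rejections, $R_i=H^*$. ∎

## Appendix C. Proof of Theorem 3

### An encoding used in both reductions

Fix an integer $q\ge\max\{2,\beta^2\}$. Each decision will be declared *sure*, *doubtful* or *void*, with the following meaning.

| Type | Labelled setting | Posterior setting |
|---|---|---|
| sure | $p=1$, output $+1$, score $2$ | $p=1$ |
| doubtful | $p=0$, output $+1$, score $1$ | $p=1/q$ |
| void | $p=0$, output $-1$, score $-1$ | $p=0$ |

The scores are used only for band rules, with base thresholds $0$. Put $\kappa=(1+\beta^2)(1+2/\beta^2)$.

**Property C.1.** *Suppose that a class has $T$ sure and $U$ doubtful non-rejected decisions. In either setting:*

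*(i) If $T>0$, the outputs in the table give $F_k\ge T/(T+U)$.*

*(ii) If $U>0$ and $T\le2U/q^2$, every allowed labelling has $D_k>0$ and $F_k\le\kappa/q$.*

*Proof.* In (i), the numerator is at least $(1+\beta^2)T$ and the denominator is at most $(1+\beta^2)(T+U)$.

For (ii) in the labelled setting, $D_k\ge U$ and $F_k\le(1+\beta^2)T/U\le\kappa/q$. In the posterior setting, let $U_+$ doubtful decisions be labelled $+1$. The numerator is at most $(1+\beta^2)(T+U_+/q)$, and $D_k\ge U_++\beta^2U/q$. Hence

$$F_k\le(1+\beta^2)\Big(\frac{qT}{\beta^2U}+\frac1q\Big)\le\frac\kappa q.\qquad∎$$

### The reduction

The Bansal–Khot hypothesis [19], stated as Hypothesis 3 in [20], implies the following [20, Theorem 4]. For every integer $Q\geq 2$ and every $\delta>0$, it is NP-hard to distinguish between these cases for a bipartite graph $(V,W,E)$ with $|V|=|W|=n$.

- There are partitions $V_0,\dots,V_{Q-1}$ of $V$ and $W_0,\dots,W_{Q-1}$ of $W$, with all parts of size at least $(1-\delta)n/Q$, and with no edge between $V_i$ and $W_j$ for $j<i$.
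- Any $\delta n$ vertices of $V$ and any $\delta n$ vertices of $W$ are joined by some edge.

Choose a positive rational $\rho'=a/Q<\rho$ with $\gamma(1-\rho')<1$. In the first case, the union $V'$ of the last $a$ parts of $V$ has at least $(\rho'-\delta)n$ vertices and at most $(\rho'+\delta)n$ neighbours. Choose $\delta$ small and $q$ large so that

$$\rho'+\delta\le\rho(1-2\delta),\qquad \gamma(1-\rho'+\delta)<1-\delta-\kappa/q. \tag{C.1}$$

Create one class for each $v\in V$, and one sample that is sure for all classes. For each $w\in W$ create $n_0=\lceil q^2/\delta\rceil$ further samples, called its copies. They are doubtful for the neighbours of $w$ and void for the other classes. Let $t_s=1$ and $C_{\max}=(1-2\delta)n_0n$. Use the posterior setting for general rules and the labelled setting for band rules.

In the first case, let $g$ reject exactly the doubtful decisions of the classes in $V'$. This is possible in both families. Its cost is at most $(\rho'+\delta)n_0n\le\rho\,C_{\max}$. The classes in $V'$ have $F_k=1$, so $1-A(g)\le1-\rho'+\delta$.

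In the second case, a rule $f$ within the budget leaves at least $2\delta n_0n$ copies without any rejection. Hence at least $\delta n$ vertices of $W$ each have at least $\delta n_0\ge q^2$ such copies. All but at most $\delta n$ classes are adjacent to one of these vertices. Those classes have $U\ge q^2$ and $T\le1$. By Property C.1, $1-A(f)\ge1-\delta-\kappa/q$.

By (C.1), an algorithm with factor $\gamma$ would distinguish the two cases. ∎

## Appendix D. Proof of Theorem 4

A Label Cover instance consists of a bipartite multigraph $(V,W,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. An assignment of symbols $a_v,b_w$ satisfies $e=(v,w)$ if $\pi_e(a_v)=b_w$. The value of the instance is the largest fraction of edges that one assignment satisfies.

We use the theorem of Dinur and Steurer [22, Corollary 1.4], which builds on Moshkovitz and Raz [21]. For every constant $c'>0$, on instances of size $n$ with $|\Sigma|\le n$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-c'}$.

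Take $c'=3c+4$ and a prime $q=\Theta((\log n)^{c+1})$. For large $n$, the value in the second case is at most $1/(2q^3)$.

### Construction

**Samples.** The *main* samples are the tuples

$$(v,a,j,t)\in V\times\Sigma\times[q^5]\times[q^3].$$

Their number is $M_1=|V||\Sigma|q^8$. Choose a prime $r$ with $M_1/q\le r\le2M_1/q$, and note that $r>q^2$. The *padding* samples are the pairs $(i,t)\in[q^2]\times\mathbb F_r$. Their number is $M_2=q^2r\ge qM_1$. With $M=M_1+M_2$, we have $M_1\le M/q$.

**Classes.** Embed $\Sigma$ in $\mathbb F_q^{\,\ell}$, where $\ell=\lceil\log_q|\Sigma|\rceil$. There is one class for each tuple

$$(e,\alpha,\alpha_0,j,\sigma,\tau)\in E\times\mathbb F_q^{\,\ell}\times\mathbb F_q\times[q^5]\times\mathbb F_r\times\mathbb F_r .$$

We regard a class as a uniformly random tuple. Put

$$B=\{b\in\Sigma:\langle\alpha,b\rangle=\alpha_0\}.$$

The events $b\in B$ have probability $1/q$ and are pairwise independent. The values $\sigma+i\tau$, for $i\in[q^2]$, are uniform and pairwise independent.

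**Decisions.** For a class with $e=(v,w)$:

- A main sample $(v',a,j',t)$ is doubtful if some edge $e'=(v',w)$ has $\pi_{e'}(a)\in B$. Otherwise it is sure if $v'=v$ and $j'=j$, and void if not.
- A padding sample $(i,t)$ is doubtful if $t=\sigma+i\tau$, and void otherwise.

The construction takes time polynomial in $n$. In particular $\log MN=O(\log n)$, so for large $n$

$$(\kappa+7)/q\le\varepsilon. \tag{D.1}$$

### Instances of value 1

Let $(a_v,b_w)$ satisfy every edge. Reject the main samples $(v,a,j,t)$ with $a\ne a_v$. At most $M/q$ samples are rejected.

Consider a class with $e=(v,w)$ and $b_w\notin B$. No kept main sample is doubtful for it, so $T=q^3$ and $U=q^2$. By Property C.1(i), $F_k\ge1-1/q$. Such classes form a fraction $1-1/q$ of all classes. Macro F is thus at least $1-2/q\ge1-\varepsilon$.

### Instances of value at most $1/(2q^3)$

Fix any set of kept samples. We define the following counts.

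- $x_{v,a}$ is the number of kept main samples of the form $(v,a,\cdot,\cdot)$, and $x_v=\sum_a x_{v,a}$.
- For $e=(v,w)$, $x_e(b)=\sum_{a:\pi_e(a)=b}x_{v,a}$.
- $y_w(b)$ is the number of kept main samples $(v',a,\cdot,\cdot)$ for which some edge $e'=(v',w)$ has $\pi_{e'}(a)=b$.

Clearly $x_e(b)\le y_w(b)$. For a class with edge $e=(v,w)$,

$$U\ge y_w(b)\quad\text{for each }b\in B,\qquad U\ge\sum_{b\in B}x_e(b). \tag{D.2}$$

Let $\Gamma_w$ consist of $q^2$ symbols with the largest values of $y_w$. There are enough symbols, since every instance has value at least $1/|\Sigma|$. Call an edge $e=(v,w)$ *concentrated* if

$$x_v>0\quad\text{and}\quad\sum_{b\in\Gamma_w}x_e(b)\ge x_v/2.$$

**Step 1: few edges are concentrated.** Choose $a_v=a$ with probability $x_{v,a}/x_v$, or arbitrarily if $x_v=0$. Independently choose $b_w$ uniformly from $\Gamma_w$. A concentrated edge is satisfied with probability at least $1/(2q^2)$. Hence at most a fraction $1/q$ of the edges are concentrated.

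**Step 2: other edges give many doubtful decisions.** Fix a non-concentrated edge $e=(v,w)$ with $x_v>0$, and put $\theta=x_v/(2q^2)$. We claim that

$$\Pr[U<\theta\mid e]\le4/q. \tag{D.3}$$

Suppose first that $x_e(b)>\theta$ for some $b\notin\Gamma_w$. Then $y_w(b')>\theta$ for every $b'\in\Gamma_w$. The variable $|B\cap\Gamma_w|$ has mean $q$ and variance at most $q$. By Chebyshev's inequality, it is zero with probability at most $1/q$. When it is non-zero, $U>\theta$ by (D.2).

Suppose instead that $x_e(b)\le\theta$ for all $b\notin\Gamma_w$. Put

$$s=\sum_{b\notin\Gamma_w}x_e(b)>x_v/2,\qquad X=\sum_{b\in B\setminus\Gamma_w}x_e(b).$$

Then $\mathbb EX=s/q$. By pairwise independence, $\operatorname{Var}X\le\theta s/q\le s^2/q^3$. Chebyshev's inequality gives $\Pr[X<s/(2q)]\le4/q$. Outside this event, (D.2) gives

$$U\ge X\ge x_v/(4q)\ge\theta.$$

This proves (D.3).

**Step 3: there are few sure decisions.** The number $T$ is at most the number of kept samples $(v,\cdot,j,\cdot)$. The mean of the latter over $j$ is $x_v/q^5$. By Markov's inequality, $T\le x_v/q^4=2\theta/q^2$, except with probability at most $1/q$. If $x_v=0$, then $T=0$.

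The three steps show that $T\le2U/q^2$ for all but a fraction $6/q$ of the classes. For such a class, $F_k\le\kappa/q$ if $U>0$, by Property C.1(ii). If $U=0$, then $T=0$, the numerator vanishes, and $F_k=0$. Macro F is therefore at most $(\kappa+6)/q\le\varepsilon$, for every allowed labelling.

**Step 4: other conventions for $0/0$.** Suppose that at least $\varepsilon M\ge2M/q$ samples are kept. Then at least $M/q\ge qr$ padding samples are kept. For a random class, the number of kept doubtful padding samples is a sum of pairwise independent indicators with mean at least $q$. It is zero with probability at most $1/q$.

Thus all but a fraction $7/q$ of the classes satisfy both conditions of Property C.1(ii). They have a positive denominator and $F_k\le\kappa/q$. Whatever value in $[0,1]$ is assigned to $0/0$, macro F is at most $(\kappa+7)/q$, which is at most $\varepsilon$ by (D.1). The argument for instances of value 1 did not use the convention. ∎

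## References

[1] I. Pillai, G. Fumera, F. Roli, Multi-label classification with a reject option, Pattern Recognition 46 (2013).

[2] C. K. Chow, On optimum recognition error and reject tradeoff, IEEE Transactions on Information Theory 16 (1970).

[3] R. Yan, A. Natsev, M. Campbell, An efficient manual image annotation approach based on tagging and browsing, ACM Workshop on the Many Faces of Multimedia Semantics, 2007.

[4] V.-L. Nguyen, E. Hüllermeier, Reliable multi-label classification: prediction with partial abstention, arXiv:1904.09235.

[5] Z. C. Lipton, C. Elkan, B. Narayanaswamy, Thresholding classifiers to maximize F1 score, arXiv:1402.1892.

[6] E. Schultheis et al., Consistent algorithms for multi-label classification with macro-at-k metrics, arXiv:2401.16594.

[7] H. Narasimhan, A. K. Menon, W. Jitkrittum, N. Gupta, S. Kumar, Learning to reject meets long-tail learning, ICLR, 2024.

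[8] W. Dinkelbach, On nonlinear fractional programming, Management Science 13 (1967).

[9] D. Eppstein, D. S. Hirschberg, Choosing subsets with maximum weighted average, Journal of Algorithms 24 (1997).

[10] S. Han, A. Gómez, O. A. Prokopyev, Fractional 0-1 programming and submodularity, arXiv:2012.07235.

[11] O. El Housni, H. Topaloglu, Joint assortment optimization and customization under a mixture of multinomial logit models, Operations Research 71 (2023).

[12] R. Udwani, Submodular order functions and assortment optimization, arXiv:2107.02743.

[13] A. Désir, V. Goyal, J. Zhang, Capacitated assortment optimization: hardness and approximation, Operations Research 70 (2022).

[14] A. Schrijver, A combinatorial algorithm minimizing submodular functions in strongly polynomial time, Journal of Combinatorial Theory, Series B 80 (2000).

[15] D. M. Topkis, Minimizing a submodular function on a lattice, Operations Research 26 (1978).

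[16] M. J. Eisner, D. G. Severance, Mathematical techniques for efficient record segmentation in large shared databases, Journal of the ACM 23 (1976).

[17] K. Nagano, Y. Kawahara, K. Aihara, Size-constrained submodular minimization through minimum norm base, ICML, 2011.

[18] A. Hayrapetyan, D. Kempe, M. Pál, Z. Svitkina, Unbalanced graph cuts, ESA, 2005.

[19] N. Bansal, S. Khot, Optimal long code test with one free bit, FOCS, 2009.

[20] A. Bazzi, A. Norouzi-Fard, Towards tight lower bounds for scheduling problems, arXiv:1507.01906.

[21] D. Moshkovitz, R. Raz, Two-query PCP with subconstant error, Journal of the ACM 57 (2010).

[22] I. Dinur, D. Steurer, Analytical approach to parallel repetition, STOC, 2014; arXiv:1305.1979.
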